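# A Short Proof of Uniform Observability for State Estimation with a Single Body-Frame Bearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the result of Benahmed and Berkane that their body-frame model for inertial navigation with one bearing and one vector measurement is uniformly observable when the inertial bearing is persistently exciting. We give a direct proof that uses no general observability criterion. It consists of two central-difference identities and one application of the excitation inequality. If the excitation has window $\delta$ and level $\mu$, the proof gives an explicit lower bound on the observability Gramian over the horizon $20\delta/\sqrt{\mu}$. An example shows that, for $\mu\le 1/400$, the horizon $\delta/(20\sqrt{\mu})$ can be too short. For bounded angular velocity and standard weights, global exponential convergence of the Riccati observer then follows from classical Riccati theory.

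## I. Introduction

An inertial navigation system drifts unless an external measurement corrects it. Where satellite positioning is unavailable, a camera or an acoustic sensor can supply the direction to a known landmark. One such bearing says nothing about range at a given instant, so the missing information must come from the motion of the vehicle.

Benahmed and Berkane [1] fuse a single body-frame bearing with an inertial measurement unit (IMU) and one vector observation. They write position, velocity, gravity and the observed vector in the body frame, and apply a Riccati observer to the resulting linear time-varying (LTV) system. Their main result [1, Lemma 1] is that persistency of excitation (PE) of the inertial bearing makes this system uniformly observable (UO). Their proof rotates the state into the inertial frame, factors the Gramian through a constant pair and an auxiliary weight, and checks a rank condition and a spectral condition. The passage from PE to UO is then delegated to a criterion of Hamel and Samson [2, Lemma 2.7] for observable pairs with real spectrum.

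Related criteria have been obtained for translational dynamics with generic position outputs [3, Lemma 1] and in terms of the nilpotent part of the state matrix [4, Lemma 1]. Recent observer designs still invoke the Hamel–Samson criterion for this step [5, Proposition 1]. The most general result of this kind known to us is due to Berkane [6, Theorem 11]: for constant dynamics with real spectrum and a bounded output matrix, UO is equivalent to PE on each eigenspace. As described in [6, Remark 12], its proof uses an asymptotic expansion of the state, with a remainder controlled uniformly in the initial time. The criteria of [2] and [6] cover many more systems than the one studied here, and their statements give neither the horizon nor the Gramian bound. (Our comparison rests on those statements and that description, rather than on a line-by-line reading of their proofs.)

In this paper, we prove [1, Lemma 1] in full without any such criterion. In inertial coordinates, the position component of an unforced solution is a quadratic polynomial. On a long enough interval, a quadratic changes little, relative to its size, during a PE window containing the point where its norm is largest. That one window supplies all the output energy needed. The argument involves no spectral decomposition, asymptotic expansion or limiting sequence, and its constants are explicit.

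The ingredients are familiar. The change of coordinates is the one in [1], and the velocity estimate is a crude form of Markov's polynomial inequality [7]. Freezing a slowly varying vector on a PE window is a standard device in adaptive control [8]. Time rescaling was used for persistently excited integrator chains by Chitour and Sigalotti [9]. Our contribution is to place the window at the maximum of the polynomial, which reduces the observability analysis to one estimate.

Sections II and III recall the background and the model. Section IV contains the proof and its consequences, Section V shows that the horizon has the right order, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $I_n$ for the identity matrix, and $\mathrm{col}(\cdot)$ for vertical stacking. The matrix $[x]_\times$ is defined by $[x]_\times y=x\times y$. For a unit vector $\eta\in\mathbb R^3$, let $\Pi_\eta:=I_3-\eta\eta^\top$. For all $u\in\mathbb R^3$ and $R\in SO(3)$,

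$$
u^\top\Pi_\eta u=\|\Pi_\eta u\|^2\le\|u\|^2,\qquad \|\Pi_{R\eta}Ru\|=\|\Pi_\eta u\|. \tag{1}
$$

### A. Riccati Observers for LTV Systems

Consider $\dot x=A(t)x+Bu$, $y=C(t)x$, where $x\in\mathbb R^n$ and $A,C$ are continuous and bounded. Let $\phi(s,t)$ be the transition matrix of $A$.

**Definition 1 (Uniform Observability).** The pair $(A,C)$ is UO if, for some $T,\epsilon>0$ and all $t\ge0$,

$$
W(t,t+T):=\frac1T\int_t^{t+T}\phi(s,t)^\top C(s)^\top C(s)\phi(s,t)\,ds\ \ge\ \epsilon I_n .
$$

The Riccati observer for this system is

$$
\begin{aligned}
\dot{\hat x}&=A\hat x+Bu+PC^\top Q\,(y-C\hat x),\\
\dot P&=AP+PA^\top-PC^\top QCP+V.
\end{aligned}\tag{2}
$$

Here $P(0)$ is symmetric positive definite, and the weights $Q(t),V(t)$ are symmetric, continuous, bounded and uniformly positive definite.

We recall a classical fact; see [10], [11] and [2, Section 2.2 and Lemmas 2.5–2.6]. If $(A,C)$ is UO, then $P$ exists on $[0,\infty)$ and there are $k,\lambda>0$, independent of the initial estimate, such that

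$$
\|x(t)-\hat x(t)\|\le k e^{-\lambda(t-t_0)}\|x(t_0)-\hat x(t_0)\|,\qquad t\ge t_0\ge0. \tag{3}
$$

This fact takes UO as its hypothesis. As in [1], it is used only to deduce convergence after UO has been proved.

## III. Problem Formulation

Let $R\in SO(3)$ be the attitude of the body frame $\{\mathcal B\}$ relative to an inertial frame $\{\mathcal I\}$. We place the inertial origin at the known landmark. The position and velocity of the vehicle obey

$$
\dot p^{\mathcal I}=v^{\mathcal I},\qquad \dot v^{\mathcal I}=g^{\mathcal I}+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times, \tag{4}
$$

where $g^{\mathcal I}$ is the known constant gravity vector. The IMU measures the angular velocity $\omega$ and the apparent acceleration $a^{\mathcal B}$. The other measurements are

$$
\eta^{\mathcal B}=R^\top\eta^{\mathcal I},\qquad m^{\mathcal B}=R^\top m^{\mathcal I},
$$

where $\eta^{\mathcal I}:=p^{\mathcal I}/\|p^{\mathcal I}\|$ is the inertial bearing and $m^{\mathcal I}$ is a known constant vector.

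**Assumption 1.** The signal $\omega$ is continuous and bounded, $a^{\mathcal B}$ is locally integrable, and $p^{\mathcal I}(t)\ne0$ for all $t\ge0$, so that the bearing is defined.

**Assumption 2.** $g^{\mathcal I}\times m^{\mathcal I}\neq0$.

Assumption 2 is needed only to reconstruct the attitude.

## IV. Main Results

Following [1], take the state and output

$$
x=\mathrm{col}(p^{\mathcal B},v^{\mathcal B},g^{\mathcal B},m^{\mathcal B}),\qquad y=\mathrm{col}(0,m^{\mathcal B}),
$$

where each body-frame vector is $R^\top$ times its inertial counterpart. By (4) and the identity $\Pi_{\eta^{\mathcal B}}p^{\mathcal B}=0$, we have $\dot x=A(t)x+Ba^{\mathcal B}$ and $y=C(t)x$, with $B=\mathrm{col}(0,I_3,0,0)$ and

$$
A=\begin{bmatrix}-[\omega]_\times&I_3&0&0\\0&-[\omega]_\times&I_3&0\\0&0&-[\omega]_\times&0\\0&0&0&-[\omega]_\times\end{bmatrix},\qquad
C=\begin{bmatrix}\Pi_{\eta^{\mathcal B}}&0&0&0\\0&0&0&I_3\end{bmatrix}. \tag{5}
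$$

The following theorem is [1, Lemma 1] with explicit constants.

**Theorem 1.** *Let Assumption 1 hold, and suppose that for some $\delta,\mu>0$,*

$$
\frac1\delta\int_t^{t+\delta}\Pi_{\eta^{\mathcal I}(s)}\,ds\ \ge\ \mu I_3\qquad\text{for all }t\ge0. \tag{6}
$$

*Then the pair (5) is UO. More precisely, $W(t,t+T)\ge\epsilon I_{12}$ for all $t\ge0$, where*

$$
T:=\frac{20\,\delta}{\sqrt\mu},\qquad \kappa:=1+\frac{100}{T^2}+\frac{256}{T^4},\qquad \epsilon:=\frac{\delta\mu}{4T\kappa}.
$$

**Proof.** By (1) and (6), $\mu\le1$, so $T\ge\delta$ and $\epsilon\le1$. Fix $t\ge0$ and $\xi\in\mathbb R^{12}$. Let $p(s),v(s),g(s),m(s)$ be the four blocks of $\phi(s,t)\xi$, each multiplied on the left by $R(s)$. Since $\dot R=R[\omega]_\times$,

$$
\dot p=v,\qquad \dot v=g,\qquad \dot g=\dot m=0 .
$$

Thus $p$ is a polynomial of degree at most two. Writing $\Pi(s):=\Pi_{\eta^{\mathcal I}(s)}$, we obtain from (1)

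$$
\xi^\top W(t,t+T)\,\xi=\frac1T\int_t^{t+T}\|\Pi(s)p(s)\|^2ds+\|m\|^2. \tag{7}
$$

Let $M=\|p(s_*)\|$ be the maximum of $\|p\|$ on $[t,t+T]$, and let $\tau:=t+T/2$. Central differences are exact for quadratics:

$$
T\,v(\tau)=p(t+T)-p(t),\qquad \tfrac14T^2g=p(t+T)-2p(\tau)+p(t).
$$

Together with $v(s)=v(\tau)+(s-\tau)g$, these identities give

$$
\|g\|\le\frac{16M}{T^2},\qquad \|v(s)\|\le\frac{2M}{T}+\frac{8M}{T}=\frac{10M}{T}\quad\text{on }[t,t+T]. \tag{8}
$$

Choose an interval $J\subset[t,t+T]$ of length $\delta$ that contains $s_*$. By (8), for $s\in J$,

$$
\|p(s)-p(s_*)\|\le\frac{10\delta M}{T}=\frac{\sqrt\mu\,M}{2}.
$$

Apply (6) on $J$ to the fixed vector $p(s_*)$. Using (1) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we get

$$
\mu M^2\le\frac1\delta\int_J\|\Pi(s)p(s_*)\|^2ds\le\frac2\delta\int_J\|\Pi(s)p(s)\|^2ds+\frac{\mu M^2}{2}. \tag{9}
$$

Hence the integral in (7) is at least $\delta\mu M^2/4$. Also, by (8),

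$$
\|\xi\|^2=\|p(t)\|^2+\|v(t)\|^2+\|g\|^2+\|m\|^2\le\kappa M^2+\|m\|^2 .
$$

Therefore $\xi^\top W(t,t+T)\,\xi\ge\epsilon\kappa M^2+\|m\|^2\ge\epsilon\|\xi\|^2$. $\blacksquare$

We now deduce the convergence statements. Run (2) for the pair (5) with $u=a^{\mathcal B}$, and write $\hat x=\mathrm{col}(\hat p^{\mathcal B},\hat v^{\mathcal B},\hat g^{\mathcal B},\hat m^{\mathcal B})$. The algebraic attitude estimate that [1] takes from [12] can be written as

$$
\hat R^\top:=F(\hat g^{\mathcal B},\hat m^{\mathcal B})\,F(g^{\mathcal I},m^{\mathcal I})^{-1},\qquad F(a,b):=\begin{bmatrix}a&a\times b&a\times(a\times b)\end{bmatrix}.
$$

Under Assumption 2, the columns of $F(g^{\mathcal I},m^{\mathcal I})$ are nonzero and orthogonal, so the inverse exists.

**Corollary 1.** *Under Assumption 1 and condition (6), the observer (2) satisfies (3) for every initial estimate. If Assumption 2 also holds, then $\hat R-R\to0$ exponentially. If, in addition, $p^{\mathcal I}$ and $v^{\mathcal I}$ grow at most polynomially (as they do when $a^{\mathcal B}$ is bounded), then $\hat R\hat p^{\mathcal B}-p^{\mathcal I}$ and $\hat R\hat v^{\mathcal B}-v^{\mathcal I}$ tend to zero exponentially.*

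**Proof.** The first claim follows from Theorem 1 and Section II-A.

Rotations preserve cross products, so $R^\top=F(g^{\mathcal B},m^{\mathcal B})F(g^{\mathcal I},m^{\mathcal I})^{-1}$. The vectors $g^{\mathcal B},m^{\mathcal B}$ have constant norms, and their estimates are bounded by (3). Since $F$ is Lipschitz on bounded sets, $\|\hat R-R\|\le c\|\hat x-x\|$, with $c$ depending on the initial error. This proves the second claim.

The third follows from

$$
\hat R\hat p^{\mathcal B}-p^{\mathcal I}=\hat R(\hat p^{\mathcal B}-p^{\mathcal B})+(\hat R-R)p^{\mathcal B}
$$

and the same identity for the velocity. $\blacksquare$

**Remark 1 (Decoupled and Reduced-Order Observers).** The decoupled observer of [1] is (2) with block-diagonal $P(0)$, $Q$ and $V$, so Corollary 1 covers it. The reduced-order observer of [1] omits $m^{\mathcal B}$. Its Gramian is the upper-left $9\times9$ block of $W$, so it satisfies the bound of Theorem 1 with the same $T$ and $\epsilon$.

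**Remark 2 (Necessity of PE).** The converse of Theorem 1 is immediate, as in [5] and [6]. For $\xi=\mathrm{col}(R(t)^\top u,0,0,0)$ we have $p\equiv u$ and $m=0$. By (7), which holds for any horizon, UO with constants $(T,\epsilon)$ implies (6) with $(\delta,\mu)=(T,\epsilon)$.

**Remark 3 (Finite Excitation).** The bound on $W(t,t+T)$ uses (6) only on windows contained in $[t,t+T]$. It therefore also applies to a manoeuvre that is exciting only during that interval.

## V. Illustrative Example

In this section, we show that the horizon in Theorem 1 cannot be improved by more than an absolute factor when $\mu\le1/400$. Fix $\delta>0$ and $0<\mu\le1/400$, and set $L:=\delta/(20\sqrt\mu)\ge\delta$. Consider a vehicle with $R\equiv I_3$ that circles the landmark:

$$
p^{\mathcal I}(s)=\mathrm{col}(\cos\theta(s),\sin\theta(s),0).
$$

On $[0,L]$, take $\theta(s)=\arctan(s/L)$, so that $1/(2L)\le\dot\theta\le1/L$ there. Extend $\theta$ smoothly to $[0,\infty)$ with $1/(3L)\le\dot\theta\le1/L$.

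We first check (6). The averaged projector is block diagonal and its last diagonal entry is $1$, so it suffices to test vectors $u=\mathrm{col}(\cos\alpha,\sin\alpha,0)$. On any window of length $\delta$, the angle $\theta$ increases by at least $\ell:=\delta/(3L)\le1/3$. The integral of $\sin^2$ over any interval of length $\ell$ is at least $(\ell-\sin\ell)/2\ge\ell^3/14$. Changing variables and using $1/\dot\theta\ge L$, we obtain

$$
\frac1\delta\int_t^{t+\delta}u^\top\Pi_{\eta^{\mathcal I}(s)}u\,ds=\frac1\delta\int_t^{t+\delta}\sin^2(\theta(s)-\alpha)\,ds\ge\frac{L\ell^3}{14\,\delta}=\frac{\delta^2}{378L^2}\ge\mu .
$$

Now consider the nonzero unforced solution

$$
p(s)=\mathrm{col}(L,s,0),\qquad v=\mathrm{col}(0,1,0),\qquad g=m=0 .
$$

Its position is collinear with $\eta^{\mathcal I}(s)$ throughout $[0,L]$, so its output vanishes there and $W(0,L)$ is singular.

Thus, under (6), the horizon $20\delta/\sqrt\mu$ always suffices, while $\delta/(20\sqrt\mu)$ can fail. In particular, no fixed multiple of the PE window works for all $\mu$.

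## VI. Conclusion

We gave a direct proof of the result of [1] that a persistently exciting bearing makes the body-frame navigation model uniformly observable. The PE inequality is applied once, on a window where the unforced position is largest, and this replaces the general real-spectrum criterion. The proof also supplies an explicit Gramian bound and a horizon of the optimal order $\delta/\sqrt\mu$ for small $\mu$. The numerical constants have not been optimized. The argument relies on the unforced solutions being polynomial in inertial coordinates, so models with IMU biases would need further analysis.
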